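# The Price of Incremental Model-Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-targeted poisoning attack adds training points so that the learner outputs a model close to one the adversary has chosen. The attack of Suya et al. (2021) is incremental: it produces one ordered list of points, and the adversary stops when the induced model is close enough. We determine what this flexibility costs against linear SVMs. For targets of $\ell_1$-norm $B$, in every dimension $d\ge2$, we construct training sets on which *every* ordered list needs, at some tolerance, $(B-1)/2$ times as many points as the best set chosen for that tolerance. For random lists the factor is $(1/2-o(1))B/\ln B$. Both bounds hold for adversaries with full knowledge and unlimited computation, and also when success is measured on a subpopulation. A new incremental attack matches both bounds up to a constant, under a regularity condition that our hard instances satisfy. The greedy attack of Suya et al. has no such guarantee: with $B=2$, it can use exponentially (in $d$) more points than necessary.

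## 1 Introduction

Anyone who can contribute examples to a training set can influence the model trained on it. Each planted example takes effort and risks detection, so the usual measure of a *poisoning attack* is how many examples it needs. A *model-targeted* attack first fixes the model it wants and then looks for a small set of examples that induces it.

Such attacks come in two forms. *Budget-aware* attacks take the number of points as input and start over when that number changes (Koh et al., 2022; Lu et al., 2023). *Incremental* attacks output a single list that can be cut off wherever the adversary is satisfied. Suya et al. (2021) gave an incremental attack, known as MTP, proved a convergence bound for it, and presented its independence from the budget as an advantage. They also certified a lower bound on the number of points needed. In several of their SVM experiments MTP used about twice that number, and they suggested that more efficient attacks might exist.

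This leaves two questions. How far can MTP be from the optimum? And how much of the loss could a better incremental attack recover?

**Contributions.** Our main result is a lower bound for all incremental attacks on linear SVMs (Theorem 2). If the target has $\ell_1$-norm $B$, an incremental attack can be forced to use $\Omega(B)$ times the optimal number of points, or $\Omega(B/\log B)$ times if it is randomized. The deterministic bound remains $B^{1-o(1)}$ when the attack may miss the tolerance by any fixed factor.

We give an attack that matches both orders on regular instances (Theorem 1). For an SVM with $d$ features and regularization weight $\lambda$, the worst-case deterministic price on these instances is therefore $\Theta(\sqrt{d/\lambda})$ (Corollary 1).

Finally, we construct instances on which the certificate of Suya et al. is within two points of the optimum and our attack loses a constant factor, while MTP loses a factor exponential in $d$ (Theorem 3).

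## 2 Problem Setup

Features lie in $\mathcal X=[-1,1]^d$ and labels in $\{\pm1\}$. As in the theoretical appendices of Suya et al., the classifier is linear with no intercept. We identify an example $(x,y)$ with $z=yx\in\mathcal X$ and call $\langle\theta,z\rangle$ its margin. The loss is $l(\theta;z)=\max\{0,1-\langle\theta,z\rangle\}$, and $L(\theta;A)=\sum_{z\in A}l(\theta;z)$. All data sets are multisets.

Given a clean set $\mathcal D_c$ of size $N$ and a poisoning set $P$, the learner outputs
$$\theta(P)=\arg\min_{\theta\in\mathbb R^d}\ \frac{L(\theta;\mathcal D_c\cup P)}{N+|P|}+\lambda R(\theta),\qquad R(\theta)=\tfrac12\|\theta\|_2^2 .$$
The clean model is $\theta_c=\theta(\emptyset)$.

A weight $\omega_z\in[0,1]$ is *admissible at* $\theta$ if it equals $1$ when $z$ has margin below $1$, and $0$ when $z$ has margin above $1$. The subgradient condition says that $\theta=\theta(P)$ exactly when some admissible weights satisfy
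$$\sum_{z\in\mathcal D_c\cup P}(\omega_z z-\lambda\theta)=0. \tag{1}$$

The adversary wants a *score* $S(\theta)$ to be small. The main score is the loss-based distance of Suya et al. to a target $\theta_p$,
$$D(\theta)=\max_{z\in\mathcal X}\ \big(l(\theta;z)-l(\theta_p;z)\big)\ \ge 0 .$$
A *subpopulation score* counts the points of a fixed test set that do not yet receive the adversary's preferred label (cf. Jagielski et al., 2021). An incremental attack proceeds as follows:

1. The adversary learns $\mathcal D_c$, $\lambda$ and $S$, which together form the *instance*.
2. It commits to a list $z_1,z_2,\dots\in\mathcal X$, possibly at random.
3. For a tolerance $\epsilon$, points are added in order until the induced model has score at most $\epsilon$. The number added is $T(\epsilon)$, which may be infinite.

MTP has this form. It repeatedly trains the regularized model and appends a point attaining the maximum in $D$. Its stopping rule only truncates the list.

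**Definition 1 (Competitive ratio).** Let $\mathrm{OPT}(\epsilon)=\min\{|P|:S(\theta(P))\le\epsilon\}$. The ratio of an incremental attack on an instance is the supremum of $\mathbb E\,T(\epsilon)/\mathrm{OPT}(\epsilon)$ over all $\epsilon$ with $0<\mathrm{OPT}(\epsilon)<\infty$.

**Threat Model.** Points can be added with any valid features and labels, but never removed. The adversary has unlimited computation, and its list may depend on everything except the tolerance.

## 3 Related Work

Biggio et al. (2012) introduced gradient-based poisoning of SVMs, and Mei and Zhu (2015) introduced target models. The KKT attack (Koh et al., 2022) and gradient canceling (Lu et al., 2023) choose a prescribed number of points whose gradients offset the clean gradient at the target. Our cancellation step uses the same idea.

Earlier lower bounds for model-targeted poisoning concern one target at a time. Suya et al. (2021) show that, for any $\theta\ne\theta_p$, inducing $\theta_p$ requires at least
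$$\frac{L(\theta_p;\mathcal D_c)-L(\theta;\mathcal D_c)+N\lambda\,(R(\theta_p)-R(\theta))}{D(\theta)+\lambda\,(R(\theta)-R(\theta_p))} \tag{2}$$
points. Lu et al. (2023) characterize the poisoning ratios at which a target becomes reachable. Since these bounds also apply to budget-aware attacks, they cannot separate the two forms of attack. Rose et al. (2023) use the stopping time of MTP to estimate the vulnerability of subpopulations, and find it close to (2) in most of their experiments.

For nearest neighbors, greedy poisoning has an approximation guarantee at every budget (Vartanian et al., 2022). For learned indexes, Sato et al. (2026) observe that an optimal two-point attack need not contain an optimal one-point attack. We know of no earlier lower bound on the ratio of Definition 1. Attacks on online learners (Wang and Chaudhuri, 2018) address a different problem, since our learner ignores the order of its data.

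Definition 1 is the analogue of size-competitiveness for incremental medians, where the optimal ratios are $4$ deterministically and $e$ with randomization (Chrobak et al., 2005). We borrow geometric budgets with a random shift from that literature (see also Kao et al., 1996), along with the method of averaging over thresholds to bound randomized algorithms. Extra medians never hurt, whereas an earlier poisoning point can obstruct a later goal. Our unbounded ratios come from this difference.

## 4 Poisoning without a Known Budget

We first describe an incremental attack (Section 4.1) and bound its ratio (Section 4.2). We then show that no incremental attack does substantially better (Section 4.3).

### 4.1 Incremental Poisoning by Cancellation

The attack solves the budget-aware problem for geometrically growing budgets. Before appending each solution, it cancels the effect of everything already in the list. This requires the intermediate models to be attainable with some slack.

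**Definition 2 (Regularity).** Let $B\ge1$ and $0<\gamma<1$. A model is $(B,\gamma)$-*regular* if
$$\|\theta\|_1\le B,\qquad \lambda\|\theta\|_2^2\le1-\gamma,\qquad\lambda\|\theta\|_\infty\le1-\gamma .$$
An instance is $(B,\gamma)$-regular if, for every $b\ge1$, some score-minimizing set of size at most $b$ induces such a model.

By (1), every trained model satisfies the last two conditions with $\gamma=0$. The slack $1-\lambda\|\theta_p\|_2^2$ also appears in the SVM convergence bound of Suya et al.

**Remark 1.** Since $\max_z l(\theta;z)=1+\|\theta\|_1$, every model has $\|\theta\|_1\le\|\theta_p\|_1+D(\theta)$. For the score $D$, best sets exist by compactness. An instance with this score is therefore $(B,\gamma)$-regular whenever $B\ge\max\{1,\|\theta_p\|_1+D(\theta_c)\}$ and $\lambda B^2\le1-\gamma$.

For a model $\theta_j$ and a list $P$, write
$$F_j(P)=\sum_{z\in P}\big(\mathbf 1[\langle\theta_j,z\rangle\le1]\,z-\lambda\theta_j\big).$$

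> **Algorithm 1: CancelAndRestart**
>
> **Input:** a $(B,\gamma)$-regular instance, $r>3/\gamma$, and $U\in[0,1)$.
>
> Start with an empty list $P$. For $j=1,2,\dots$:
> 1. Set $b_j=r^{j-1+U}$. Find a best set $Q_j$ of size at most $b_j$ whose model $\theta_j=\theta(Q_j)$ is regular.
> 2. If $j>1$, set $m_j=\big\lceil\big(B\sum_{i<j}b_i+2|P|\big)/\gamma\big\rceil$ and $c_j=\lambda\theta_j-F_j(P)/m_j$. Append $m_j$ copies of $c_j$.
> 3. Append $Q_j$.

We do not claim that Step 1 is efficient. Any budget-aware attack with regular outputs can be used in its place, and the list then reproduces each model that attack returns.

### 4.2 Competitive Ratio of the Attack

**Theorem 1.** *On every $(B,\gamma)$-regular instance, with any score, Algorithm 1 with $U=0$ and a suitable $r$ has ratio at most $(1+O(B^{-1/2}))\,B/\gamma$. With $U$ uniform and a suitable $r$, its ratio is at most $(1+o(1))\,B/(\gamma\ln B)$ as $B\to\infty$.*

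**Proof idea.** Full proofs are in Appendix A. Cancelling an old point takes about $B/\gamma$ new ones. The cancelling points have margin at most $1$ under all the models $\theta_j$, so their loss gradients stay fixed and the factor $B$ does not compound across stages.

### 4.3 Lower Bound for All Incremental Attacks

**Theorem 2 (Lower Bound).** *Let $d\ge2$, $B\ge5$ and $0<\lambda\le1$, and suppose $\mu:=\lambda B^2/(d-1)\le1/2$. There are a clean set and a target with $\|\theta_p\|_1=B$, which finitely many poisoning points induce exactly, such that for the score $D$:*

*(a) every deterministic incremental attack has ratio at least $(B-1)/2$;*

*(b) every randomized incremental attack has ratio at least $(B-1)/(2\ln B+6)$.*

*Both bounds also hold for a subpopulation score on the same clean set. Both instances are $(B+\frac1{2B},\,1-\mu-\frac1{2B})$-regular.*

*(c) For each fixed $\sigma>1$ and all large $B$, there is a clean set with the same target and score $D$ on which every list has a tolerance $\epsilon$ with*
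$$T(\sigma\epsilon)\ge B\,e^{-O_\sigma(\sqrt{\ln B})}\cdot\mathrm{OPT}(\epsilon)>0 .$$

**Corollary 1.** *Fix $\gamma\le2/5$ and let $\lambda\le\min\{1,(d-1)/50\}$. Over instances that are regular with slack $\gamma$, the best worst-case ratio is $\Theta(\sqrt{d/\lambda})$ for deterministic attacks and $\Theta(\sqrt{d/\lambda}/\log(d/\lambda))$ for randomized attacks.*

For the lower bounds, take $B=\sqrt{(d-1)/(2\lambda)}$ in Theorem 2. For the upper bounds, apply Theorem 1 and note that regular models have $\|\theta\|_1\le\sqrt{d/\lambda}$.

**Proof idea.** A poisoning point can have margin $-B$ under the target, but it stops affecting the learner once its margin exceeds $1$. Shrinking the model is therefore about $B$ times cheaper than growing it back.

Our clean data gives the adversary two routes. The first shrinks the model, which improves the score slightly with each point but never reaches the target. The second grows the model and reaches the target with $O(B)$ points. A list that has gone $j$ steps along the first route needs about $B(j+1)/2$ points in total before the second route helps. Wherever the list switches, it is late for the next tolerance on the first route.

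**Implications of Theorem 2.** Better point selection cannot make a single list nearly optimal at all tolerances. When one run of an incremental attack is used to measure vulnerability at several success levels, it can overstate the number of points needed by a factor of order $B$.

The effect does not depend on tiny budgets or tolerances. All budgets in the proof can be multiplied by any integer. For $d=2$ and small $\lambda$, a ratio of $B/4$ already occurs at tolerances in $[1/16,3/16]$ (Remark 2).

## 5 Optimality of the Greedy Attack

For bounded $B$ and fixed $\gamma$, Theorem 1 gives a constant ratio. MTP can be far worse on such instances.

**Theorem 3.** *Let $d\ge3$ and $n\ge1$, let $\rho>1$ be transcendental, and put $\epsilon=\rho^{2-d}/2$. There are a clean set and a target with $\|\theta_p\|_1=2$ such that, for all sufficiently small $\lambda>0$:*

*(a) $D(\theta_c)=1/2$, and the instance is $(5/2,1/2)$-regular;*

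*(b) $n+1$ points induce $\theta_p$ exactly, and the certificate (2) at $\theta_c$ exceeds $n-1$;*

*(c) MTP has $T(\epsilon)\ge n\big[(2\rho/(1+\rho))^{d-2}-1\big]$.*

**Proof idea.** The clean data confines the learner to a simplex with the target as one vertex. At each other vertex, nearly all the error lies in one coordinate. The greedy point corrects that coordinate but pushes every later coordinate the wrong way, so the phases grow geometrically. Transcendence only serves to exclude ties.

**Implications of Theorem 3.** With $\rho=\pi$, MTP has ratio $\Omega(1.5^d)$. Fixing $\rho$ near $1$ and letting $d$ grow gives ratio $\Omega(\epsilon^{-c})$ for any $c<1/2$. Since $n$ is arbitrary, these are not rounding effects. On these instances the certificate is essentially exact, and Algorithm 1 is within an absolute constant of the optimum.

## 6 Conclusion

Against linear SVMs on regular instances, committing to one ordering of poisoning points costs a worst-case factor $\Theta(B)$, or $\Theta(B/\log B)$ with randomization. Greedy selection can cost exponentially more. Our upper and lower bounds differ asymptotically by a factor $2/\gamma$, which we have not closed. The instances are worst-case constructions, and we make no claim about benchmark data. The lower bounds use the kinks of the hinge loss, so the corresponding question for logistic regression remains open.

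## A Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

Let $A=\{z\in\mathcal X:|\langle\theta_j,z\rangle|\le1\text{ for all }j\}$. This set is convex and symmetric, and it contains $\mathcal X/B$. Regularity and Cauchy–Schwarz give $|\langle\theta_i,\lambda\theta_j\rangle|\le1-\gamma$ and $\|\lambda\theta_j\|_\infty\le1-\gamma$. Hence $\lambda\theta_j\in(1-\gamma)A$.

Let $P_j$ be the list after stage $j$, and let $t_j=|P_j|$. We show by induction that all cancelling points lie in $A$ and that $F_j(P_j\setminus Q_j)=0$. For $j=1$ there is nothing to prove.

For $j>1$, subtract $F_{j-1}(P_{j-1}\setminus Q_{j-1})=0$ from $F_j(P_{j-1})$. Earlier cancelling points have indicator $1$ in both sums, so
$$F_j(P_{j-1})=\sum_{i<j}\sum_{z\in Q_i}\xi_z z-t_{j-1}\lambda\theta_j+(t_{j-1}-|Q_{j-1}|)\lambda\theta_{j-1},\qquad \xi_z\in\{-1,0,1\}.$$
This vector lies in $\big(B\sum_{i<j}b_i+2t_{j-1}\big)A\subseteq\gamma m_jA$. Thus $c_j\in(1-\gamma)A+\gamma A=A$, and
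$$F_j(P_j\setminus Q_j)=F_j(P_{j-1})+m_j(c_j-\lambda\theta_j)=0 .$$
This completes the induction. Adding the last identity to (1) for $Q_j$ shows that $\theta(P_j)=\theta_j$.

Since $b_j\ge1$ and $\sum_{i<j}b_i\le b_j/(r-1)$,
$$t_j\le\frac3\gamma\,t_{j-1}+\Big(2+\frac{B}{\gamma(r-1)}\Big)b_j .$$
By induction,
$$t_j\le Cb_j,\qquad C=\frac{2+B/(\gamma(r-1))}{1-3/(\gamma r)} .$$

Fix $\epsilon$ with $1\le\mathrm{OPT}(\epsilon)<\infty$, and take the first $j$ with $b_j\ge\mathrm{OPT}(\epsilon)$. Then $T(\epsilon)\le Cb_j$, and $b_j=r^V\mathrm{OPT}(\epsilon)$ for some $V\in[0,1)$. The deterministic ratio is thus at most $Cr$, and $r=1+4\sqrt B/\gamma$ gives the first claim.

If $U$ is uniform, so is $V$, and the ratio is at most $C(r-1)/\ln r$. Taking $r=B/(\gamma\ln B)$ for large $B$ gives the second claim. ∎

### A.2 Proof of Theorem 2

We give one construction, prove four lemmas about it, and then choose its parameters.

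**Parameters.** Put $k=d-1$. The free parameters are:

- a number $u\in[1/B,1)$;
- integers $0=n_0<n_1<\dots<n_{\ell+1}=n^*$, with $\ell\ge1$ and $n^*\ge16$;
- reals $0=s_0<s_1<\dots<s_\ell<1$.

Set $\eta=(1-u)/2$ and $M=\lceil Bn^*\rceil$. Take an integer $W\ge4BM$ and put $N=16W$. If $d>2$, take $W$ large enough that $N\ge2kM/(\lambda\eta)$. Finally, set
$$\delta=\min\Big\{u\eta,\ \frac1{4N(\mu+\lambda/u^2)}\Big\}\le\frac18,\qquad q_j=s_j\delta .$$

**Coordinates.** Let $\mathbf v=(1,\dots,1,0)$ and $\mathbf e=(0,\dots,0,1)$, and define
$$\theta_p=\frac Bk\mathbf v,\qquad a_\pm=\frac{\mathbf v}B\pm u\,\mathbf e,\qquad b_\pm=\theta_p\pm\frac{\mathbf e}u .$$
Then $\|\theta_p\|_1=B$, $\lambda\|\theta_p\|_2^2=\mu$, $\langle a_\pm,b_\pm\rangle=2$ and $\langle a_\pm,b_\mp\rangle=0$.

Write any model as $\theta=(1-\alpha)\theta_p+w\mathbf e+\theta^\perp$, with $\theta^\perp$ orthogonal to $\mathbf v$ and $\mathbf e$. Define
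$$q=1-\langle\theta,a_+\rangle=\alpha-uw,\qquad p=1-\langle\theta,a_-\rangle=\alpha+uw .$$
Let $\mathcal R$ be the set of models with $p,q\in[-\delta,2\delta]$. For $\theta\in\mathcal R$, a poisoning set $P$, and weights admissible at $\theta$, put
$$f_\pm=\sum_{z\in\mathcal D_c}\big(\omega_z\langle z,b_\pm\rangle-\mu\big),\qquad g_\pm=\sum_{z\in P}\big(\omega_z\langle z,b_\pm\rangle-\mu\big).$$

**The clean set.** It consists of:

- $W$ copies each of $-a_+$ and $-a_-$;
- copies of $a_+/(1-q_j)$ for $0\le j\le\ell$;
- copies of $a_-$ and of $a_-/(1-\delta)$;
- zero vectors, which bring the size to $N$.

All these points lie in $\mathcal X$, because $1/B\le u\le1-\delta$.

On $\mathcal R$, the points $-a_\pm$ have weight $1$. The point $a_+/(1-q_j)$ has weight $0$ for $q<q_j$ and weight $1$ for $q>q_j$. So $f_+$ is a nondecreasing step function of $q$ that equals $-2W-N\mu$ for $q<0$. Each copy of $a_+/(1-q_j)$ adds between $2$ and $3$ to the jump at $q_j$. At a jump, admissible weights give exactly the values between the two adjacent steps. The same description holds for $f_-$ as a function of $p$, with jumps at $0$ and $\delta$.

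Choose the multiplicities from left to right, each as small as possible, so that
$$\begin{aligned}
f_+&\in[Bn_j-3,\,Bn_j]&&\text{for }q_{j-1}<q<q_j\quad(1\le j\le\ell),\\
f_-&\in[-n^*/2,\,-n^*/2+3]&&\text{for }0<p<\delta,\\
f_+&\in[W,W+3]&&\text{for }q>q_\ell,\\
f_-&\in[W,W+3]&&\text{for }p>\delta .
\end{aligned}\tag{3}$$
Each of the two families then has at most $(3W+3+N\mu)/2\le2W+N/4$ points. The total before padding is at most $14W\le N$, so the clean set is well defined.

**Lemma 1.** *If $|P|\le M$, then $\theta=\theta(P)$ satisfies*
$$0\le q\le q_\ell,\qquad0\le p\le\delta,\qquad\|w\mathbf e+\theta^\perp\|_1\le\eta .$$
*Any weights satisfying (1) give $|f_\pm+g_\pm|\le1$.*

*Proof.* For $\theta\in\mathcal R$ we have $\lambda\langle\theta,b_\pm\rangle-\mu=-\mu\alpha\pm\lambda w/u$. Its absolute value is at most $2\delta(\mu+\lambda/u^2)\le1/(2N)$. Since $N+|P|\le2N$, all admissible weights satisfy
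$$\Big|\Big\langle\sum_{z\in\mathcal D_c\cup P}(\omega_zz-\lambda\theta),\,b_\pm\Big\rangle-(f_\pm+g_\pm)\Big|\le1 .\tag{4}$$
Also $|\langle z,b_\pm\rangle|\le B+1/u\le2B$, so $|g_\pm|\le M(2B+\frac12)\le W-2$.

Let $\hat\theta$ minimize the training objective over $\mathcal R$. Suppose $q(\hat\theta)>q_\ell$. By (3) and (4), every subgradient at $\hat\theta$ has negative inner product with $b_+$. A small step along $b_+$ lowers $q$, keeps $p$ fixed and lowers the objective, a contradiction. The cases $q<0$, $p>\delta$ and $p<0$ are excluded in the same way, using the directions $-b_+$, $b_-$ and $-b_-$.

So $\hat\theta$ satisfies the bounds on $p$ and $q$. It is interior to $\mathcal R$, hence equals $\theta(P)$ by convexity. Now (1) and (4) give $|f_\pm+g_\pm|\le1$.

It remains to bound the norm. First, $|w|=|p-q|/(2u)\le\eta/2$. If $d=2$, then $\theta^\perp=0$. Otherwise, the clean points lie in the span of $\mathbf v$ and $\mathbf e$, so (1) gives $\|\theta^\perp\|_2\le M\sqrt k/(\lambda N)$. Hence $\|\theta^\perp\|_1\le kM/(\lambda N)\le\eta/2$. ∎

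Consequently, consider a model induced by at most $M$ points and any $z\in\mathcal X$, and put $m=\langle\theta_p,z\rangle$. The margin of $z$ is within $\eta$ of $(1-\alpha)m$, where $0\le\alpha\le\delta$. Therefore
$$m\le0\ \Rightarrow\ \omega_z=1,\qquad\quad\omega_z>0\ \Rightarrow\ m\le\frac{1+\eta}{1-\delta}\le\frac1u .\tag{5}$$
The last inequality uses $\delta\le u\eta$ and $u+2\eta=1$. Call such a model *locked* if $p=\delta$, and *unlocked* if $p<\delta$.

**Lemma 2.** *The clean model is locked and has $q=0$. For $1\le j\le\ell$, some set of $n_j$ points induces a locked model with $q\ge q_j$ and $\theta^\perp=0$. Some set of $n^*$ points induces $\theta_p$.*

*Proof.* By (3), an unlocked model has $f_-\le-n^*/2+3\le-5$. So Lemma 1 implies that the model is locked whenever $g_-\le0$. This covers the clean model. For it, $q>0$ would give $f_+\ge Bn_1-3\ge2$, contradicting $|f_+|\le1$.

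Next take $n_j$ copies of $-\mathbf v-\mathbf e$. They have weight $1$ by (5), and
$$g_-=n_j(-B+1/u-\mu)\le0,\qquad g_+=-n_j(B+1/u+\mu)<-Bn_j-1 .$$
The model is therefore locked and has $f_+>Bn_j$, which forces $q\ge q_j$ by (3). Equation (1) gives $\theta^\perp=0$.

Finally, take $n^*$ copies of $\mathbf v/B$. They have margin $1$ at $\theta_p$, so we may give them weight $1$. Then $g_\pm=n^*(1-\mu)\in[n^*/2,n^*]$. At $\theta_p$ we have $p=q=0$. By (3), the weights of the copies of $a_+$ and $a_-$ can be chosen so that $f_\pm=-g_\pm$. Since $\lambda\langle\theta_p,b_\pm\rangle=\mu$, the sum in (1) is orthogonal to both $b_+$ and $b_-$. It also lies in their span, so it vanishes. ∎

The next lemma shows that progress in $q$ raises the cost of unlocking the model later. For $0\le j\le\ell$, define
$$\tau_j=\frac u2\Big(\frac{n^*}2-8+Bn_j\Big)\le M .$$

**Lemma 3.** *Suppose $|P'|\le M$ and $\theta(P')$ is unlocked. Then $|P'|\ge\tau_0$. If moreover some $P\subseteq P'$ induces a model with $q>q_{j-1}$, where $1\le j\le\ell$, then $|P'|\ge\tau_j$.*

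*Proof.* Take weights $\omega$ and $\omega'$ satisfying (1) for $P$ and $P'$, and use primes for the quantities belonging to $P'$. For a point $z$ with last coordinate $z_d$, we have $\langle z,b_\pm\rangle=m\pm z_d/u$. By (5), every $z\in P'$ satisfies
$$\omega'_z\langle z,b_-\rangle\le2/u .\tag{6}$$
We claim that every $z\in P$ also satisfies
$$\omega'_z\langle z,b_-\rangle-\omega_z\langle z,b_+\rangle\le2/u .\tag{7}$$
There are three cases.

- If $\langle z,b_+\rangle\ge0$, then (7) follows from (6).
- If $m\le0$, both weights equal $1$, and the left side is $-2z_d/u\le2/u$.
- Otherwise $m>0$ and $\langle z,b_+\rangle<0$. Then $z_d<0$ and $\langle z,b_-\rangle>0$. The left side is increasing in both weights, so it is at most $-2z_d/u\le2/u$.

Since $\theta(P')$ is unlocked, (3) and Lemma 1 give $g'_-\ge n^*/2-4$. Summing (6) gives $g'_-\le2|P'|/u$, which proves the first claim.

If $\theta(P)$ has $q>q_{j-1}$, then likewise $-g_+\ge Bn_j-4$. Sum (7) over $P$ and (6) over $P'\setminus P$ to get
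$$\frac{n^*}2-8+Bn_j\le g'_--g_+\le\frac{2|P'|}u-\mu\,|P'\setminus P|\le\frac{2|P'|}u .$$
This is the second claim. ∎

For $1\le j\le\ell+1$, say that a prefix of length at most $M$ *passes checkpoint* $j$ if its model is unlocked or has $q>q_{j-1}$. By Lemma 1, passing checkpoint $\ell+1$ means being unlocked. Let $T_j$ be the length of the first prefix that passes checkpoint $j$, or $M$ if there is none.

**Lemma 4.** *For every list there is $J\in\{0,\dots,\ell\}$ such that $T_j\ge\tau_J$ for all $j>J$.*

*Proof.* We have $T_1\le\dots\le T_{\ell+1}$. Let $J$ be the largest index with $T_J<T_{\ell+1}$, or $0$ if there is none. Then $T_j=T_{\ell+1}$ for all $j>J$.

If $T_{\ell+1}=M$, we are done. Otherwise the prefix of that length is unlocked. If $J\ge1$, the prefix of length $T_J$ is locked, so it has $q>q_{J-1}$. In either case Lemma 3 gives $T_{\ell+1}\ge\tau_J$. ∎

**Loss-based distance.** The points $\mathbf v/B\pm\mathbf e$ have zero loss at $\theta_p$, and testing them shows that $D(\theta)\ge\alpha+|w|$. Equality holds when $\theta^\perp=0$ and $\alpha\in[0,1]$, because convexity gives
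$$l(\theta;z)\le l((1-\alpha)\theta_p;z)+|w|\le l(\theta_p;z)+\alpha+|w| .$$
For a locked model,
$$\alpha+|w|=\phi(q):=\frac{\delta+q}2+\frac{\delta-q}{2u},$$
which is strictly decreasing in $q$ because $u<1$.

Set $\epsilon_j=\phi(q_j)$ for $0\le j\le\ell$, and $\epsilon_{\ell+1}=\epsilon_\ell/(2\sigma)$, where $\sigma=1$ in parts (a) and (b). A prefix of length at most $M$ with $D<\epsilon_{j-1}$ passes checkpoint $j$. Together with Lemma 2, this gives, for $1\le j\le\ell+1$,
$$1\le\mathrm{OPT}(\epsilon_j)\le n_j,\qquad T(\epsilon)\ge T_j\ \text{ for all }\epsilon<\epsilon_{j-1}.\tag{8}$$

**Part (a).** Take $\ell+1=\lceil2B\rceil+16$, any admissible $s_j$, and $n_j=jn$ for any integer $n\ge1$. Then $n^*/2-8\ge Bn$, so
$$\tau_J\ge\frac{uB}2\,n(J+1).$$
By Lemma 4 and (8), the ratio at tolerance $\epsilon_{J+1}$ is at least $uB/2$. Take $u=1-1/B$.

**Part (b).** Use the same instance. Put $c_j=1/(j(j+1))$ for $1\le j\le\ell$, and $c_{\ell+1}=1/(\ell+1)$. Then $\sum_{j>J}c_j=1/(J+1)$. So every list satisfies
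$$\sum_jc_jT(\epsilon_j)\ge\frac{uBn}2,$$
and a random list satisfies the same inequality in expectation. On the other hand,
$$\sum_jc_j\,\mathrm{OPT}(\epsilon_j)\le n\sum_{i=1}^{\ell+1}\frac1i\le n\big(1+\ln(2B+17)\big)\le n(\ln B+3).$$
The ratio is therefore at least $uB/(2\ln B+6)$.

**Part (c).** Take
$$\ell=\lceil\sqrt{\ln B}\,\rceil,\qquad u=\tfrac12\sigma^{-\ell},\qquad r=\lceil(2B+16)^{1/\ell}\rceil,\qquad n_j=r^{j-1}\quad(j\ge1).$$
For large $B$ we have $u\ge1/B$. The function $s\mapsto\phi(s\delta)/\delta$ does not depend on $\delta$, and $\phi(0)/\phi(\delta)=(1+1/u)/2>\sigma^\ell$. So the $s_j$ can be chosen to make $\sigma\epsilon_j<\epsilon_{j-1}$ for every $j$.

Since $n^*\ge2B+16$, Lemma 4 and (8) give
$$T(\sigma\epsilon_{J+1})\ge\tau_J\ge\frac{uB}2(1+n_J)\ge\frac{B}{4r\sigma^\ell}\,n_{J+1}\ge\frac{B}{4r\sigma^\ell}\,\mathrm{OPT}(\epsilon_{J+1}).$$
Finally, $4r\sigma^\ell=e^{O_\sigma(\sqrt{\ln B})}$.

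**Subpopulation score.** Return to the instance of part (a). For a locked model,
$$\frac w{1-\alpha}=\psi(q):=\frac{\delta-q}{u(2-\delta-q)} .$$
On $[0,q_\ell]$ this function is strictly decreasing, with values in $(0,1)$. Choose $\psi_j\in(\psi(q_j),\psi(q_{j-1}))$ for $1\le j\le\ell$, and $\psi_{\ell+1}\in(0,\psi(q_\ell))$.

The subpopulation consists of the points $x_j=\mathbf e-\psi_j\mathbf v/B$. The score counts those with $\langle\theta,x_j\rangle\ge0$, where $\langle\theta,x_j\rangle=w-\psi_j(1-\alpha)$. The clean model has score $\ell+1$ and the target has score $0$.

A model induced by at most $M$ points has score at most $\ell+1-j$ exactly when $w/(1-\alpha)<\psi_j$. This requires passing checkpoint $j$, and Lemma 2 achieves it with $n_j$ points. So parts (a) and (b) apply with the tolerances $\ell+1-j$ in place of $\epsilon_j$.

**Regularity.** Both scores reach their minimum $0$ with $n^*\le M$ points. So every budget has a best set of size at most $M$. By Lemma 1 and $\lambda\le1$, its model satisfies
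$$\|\theta\|_1\le B+\eta,\qquad\lambda\|\theta\|_2^2\le\mu+\eta^2,\qquad\lambda\|\theta\|_\infty\le\mu/B+\eta .$$
For $u=1-1/B$ we have $\eta=1/(2B)$, which gives the stated regularity. ∎

**Remark 2.** If $d=2$, then $N$ does not depend on $\lambda$. Taking $u=1/2$ and $\lambda$ small gives $\delta=1/8$. All the $\epsilon_j$ in part (a) then lie in $[1/16,3/16]$, and the ratio is at least $B/4$.

### A.3 Proof of Theorem 3

We use the following consequence of Hoffman's (1952) error bound.

> **(H)** If a maximum of finitely many affine functions, $\Pi$, has a nonempty set of minimizers $\Delta$, then $\Pi(\theta)\ge\min\Pi+c\operatorname{dist}(\theta,\Delta)$ for some $c>0$ and all $\theta$.

In particular, a unique minimizer $\theta^*$ of $\Pi$ is also the unique minimizer of $\Pi+\Lambda R$ whenever $\Lambda\ge0$ and $\Lambda\|\theta^*\|_2<c$. This is the exact regularization principle of Mangasarian and Meyer (1979).

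**The simplex.** Put $k=d-1$, index the coordinates by $0,\dots,k$, and let $M=2^kn$. For $1\le j\le k$, let $v_j$ have entries $+1$ in coordinates $1,\dots,j$ and $-1$ elsewhere. Let $v^*=e_1+\dots+e_k$. For a small $\zeta>0$, define
$$\theta^0=\theta_p=2e_0,\qquad u_j=\frac{e_j+\zeta v_j}{1+\zeta d},\qquad h_j=\tfrac12\rho^{1-j},\qquad\theta^j=\theta_p-h_ju_j .$$
Let $\Delta$ be the convex hull of $\theta^0,\dots,\theta^k$.

The vector $u_j$ has sign pattern $v_j$ and $\|u_j\|_1=1$. On $\Delta$, the points $v_j$ and $\pm v^*$ have margin at most $1/2$, so their losses are affine there. For every $z\in\mathcal X$,
$$l(\theta^j;z)-l(\theta_p;z)\le h_j\max\{0,\langle u_j,z\rangle\}\le h_j,$$
and the value $h_j$ is attained exactly at $z=v_j$. Hence $D(\theta^j)=h_j$, and at $\theta^j$ MTP must append $v_j$.

**The clean set.** For small $\zeta$, the vectors $\theta^0,\dots,\theta^k$ form a basis. Let $\beta_0,\dots,\beta_k$ be the dual basis, and put $a=\sum_i\beta_i$. As $\zeta\to0$ we have $a\to e_0/2$. So for small $\zeta$ there is $\xi>0$ such that
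$$G=\{a,\ -a/2,\ a+\xi\beta_0,\ \dots,\ a+\xi\beta_k\}\subset\mathcal X .$$
For $\theta=\sum_ic_i\theta^i$ with $s=\sum_ic_i$,
$$L(\theta;G)=(1-s)_++(1+s/2)_++\sum_i(1-s-\xi c_i)_+\ \ge\ \tfrac32 .$$
Equality holds exactly when $s=1$ and all $c_i\ge0$, that is, on $\Delta$.

Let $\mathcal D_c$ consist of $W$ copies of $G$ and $n$ copies of $-v^*$. For $|P|\le M$, the combined loss of $P$ and the copies of $-v^*$ is $(n+M)\sqrt d$-Lipschitz. By (H), for large $W$ every $\theta\notin\Delta$ has larger loss $L(\theta;\mathcal D_c\cup P)$ than its projection onto $\Delta$.

**The induced models.** Consider the finitely many multisets $P$ of at most $M$ points from $\{v_1,\dots,v_k,v^*\}$. For each one, let $x=nv^*-\sum_{z\in P}z$, an integer vector. The total loss is affine on $\Delta$, and
$$L(\theta^j;\mathcal D_c\cup P)-L(\theta_p;\mathcal D_c\cup P)=-h_j\langle u_j,x\rangle .$$
The right side does not depend on $W$, and it tends to $-h_jx_j$ as $\zeta\to0$. If one of $x_1,\dots,x_k$ is positive, then $h_jx_j$ has a unique maximizing index, because $\rho$ is transcendental.

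Choose $\zeta$ small, then $W$ large, then $\lambda$ small. By (H) and its consequence, all these multisets satisfy:

- if one of $x_1,\dots,x_k$ is positive, then $\theta(P)=\theta^j$ for the index $j$ that maximizes $h_jx_j$;
- if $x_1,\dots,x_k$ are all negative, then $\theta(P)=\theta_p$.

**Parts (a) and (b).** For $P=\emptyset$ we get $\theta_c=\theta^1$, so $D(\theta_c)=1/2$. Remark 1 then gives regularity for small $\lambda$. Adding $n+1$ copies of $v^*$ gives $x=-v^*$ and induces $\theta_p$. As $\lambda\to0$, the certificate (2) at $\theta^1$ tends to $n\langle u_1,v^*\rangle$, which exceeds $n-1$ for small $\zeta$.

**Part (c).** Run MTP, and let $t$ be the number of points added so far. By induction, as long as $t\le M$ and $v_k$ has not been appended, we have $x_k=n+t>0$ and the model is one of $\theta^1,\dots,\theta^k$. Among these, only $\theta^k$ has $D\le\epsilon=h_k$. If it is not reached by time $M$, the claim holds.

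Otherwise, let $t_j$ be the first time at which the model is $\theta^i$ for some $i\ge j$. Then $t_1=0$ and $t_k=T(\epsilon)$. The first $t_j$ points have entry $-1$ in all coordinates $i\ge j$. So at time $t_j$ we have $x_i=n+t_j$ for all $i\ge j$, and the model is $\theta^j$.

Each added point changes $x_j$ by one. At time $t_{j+1}$, index $j+1$ beats index $j$, so
$$h_{j+1}(n+t_{j+1})\ \ge\ h_j\big(n+t_j-(t_{j+1}-t_j)\big).$$
Since $h_j=\rho h_{j+1}$, this rearranges to
$$n+t_{j+1}\ge\frac{2\rho}{1+\rho}\,(n+t_j).$$
Applying it for $j=1,\dots,k-1$ gives $T(\epsilon)\ge n\big[(2\rho/(1+\rho))^{d-2}-1\big]$. ∎
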